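\documentclass{autart}
\usepackage{amsmath,amssymb}

\newtheorem{Remark}{Remark}[section]
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}

\begin{frontmatter}

\title{Cooperative Robust Practical Output Regulation of Nonlinear Multi-Agent Systems by Event-Triggered Control at a Network-Independent Update Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how often $N$ uncertain nonlinear followers must update their inputs to track a leader when they measure only relative outputs and have no communication channel. We show that event-triggered control makes the update rate independent of the network. The followers are in normal form with a common relative degree $r$. The digraph may switch with a dwell time, provided that the leader reaches every follower at all times. First, sampled-data regulators that work robustly for the isolated followers on a compact set of initial states can be run on every such network with at most two updates per period, and with one if the digraph is fixed. For input-to-state stable inverse dynamics, this gives accuracy $\epsilon$ with $O(\epsilon^{-1/(r+1)})$ updates per follower and unit time, and transient bounds independent of $N$. Second, for $r=1$, exact measurements and a known fixed digraph, the design is made global with the same ultimate accuracy and rate. Finally, under bounded Lipschitz disturbances and a fixed bound on states and inputs, every deterministic time-triggered law whose schedule does not depend on the digraph needs of the order of $N$ times as many updates. The design requires a common clock, and sensors whose sampling step and noise level are polynomially small in $1/N$ and $\epsilon$. Under the same disturbances and bound, no control law can tolerate noise of larger order than $\epsilon/N$.
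\end{abstract}

\end{frontmatter}

\section{Introduction}

In cooperative output regulation, a group of uncertain followers must track the output of an exosystem that most of them cannot observe. For nonlinear followers with unity relative degree, the problem was solved from relative outputs in \cite{DH}. Liu and Huang \cite{LH} then gave a global practical solution on digraphs in which the inputs are piecewise constant and are updated at asynchronous events. Their motivation was that event-triggering should need fewer control updates than periodic sampling. However, the gains, the triggering threshold and the guaranteed inter-execution time in \cite{LH} all depend on the digraph and on the number $N$ of followers. This leaves two questions. Must a follower update faster because it belongs to a larger network? How much does event-triggering actually save?

Later work has improved event-triggered cooperative control in several directions. Reference \cite{Khan} obtained asymptotic output synchronization of heterogeneous nonlinear agents. Reference \cite{Zheng} solved a semi-global regulation problem by periodic event-triggered distributed observers. In \cite{BN}, each agent of an average consensus network can choose its minimal inter-event time. All three designs transmit data between the agents. In continuous time, reference \cite{SSN} designed protocols for linear agents that bound the local disagreement without knowledge of the network, and reference \cite{PH} imposed prescribed transient performance on the class of systems of \cite{DH}. For disturbed vehicle strings, error bounds independent of $N$ are known to be impossible within broad classes of linear \cite{Seiler} and discrete-time nonlinear \cite{FS} control laws.

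The comparison with time-triggered control has had mixed outcomes. Event-triggering gains a constant factor for a noisy integrator \cite{AB}. It can lose to periodic sampling in large consensus networks \cite{Meister}, and it cannot improve on periodic control in the $\ell_2$-gain setting of \cite{AH}. To our knowledge, neither a network-independent update rate nor an unbounded advantage of event-triggering has been established for regulation from relative outputs.

This paper answers both questions for followers in normal form with a common relative degree $r$.

First, Theorem \ref{T1} transfers robust sampled-data regulators for the isolated followers to any switching digraph that has a dwell time and is connected from the leader at all times. Each follower updates at most twice per period, and once if the digraph is fixed. For input-to-state stable inverse dynamics and initial states in an arbitrarily large prescribed compact set, Theorem \ref{T2} then gives accuracy $\epsilon$ with a period of order $\epsilon^{1/(r+1)}$. The period, the transient bound and the input bound do not depend on the network.

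Second, Theorem \ref{T3} makes the design global in the setting of \cite{LH}, namely $r=1$, a known fixed digraph and exact continuous monitoring. The ultimate accuracy and the ultimate update rate remain independent of the network.

Finally, Theorem \ref{T4} gives lower bounds under bounded Lipschitz disturbances, for laws that respect a fixed bound on states and inputs. The order $\epsilon^{1/(r+1)}$ of the inter-execution time cannot be improved even for one follower. A schedule fixed without knowledge of the digraph needs of the order of $N$ times as many updates, even if every update may carry an arbitrary message.

The saving concerns input updates, not sensor readings. We assume a common clock, and sensors with sampling step of order $1/N$ and noise of order $N^{-(r+1)}$ at fixed accuracy. Theorem \ref{T4} shows that the sensors must improve with $N$ under any control law.

The mechanism is that an input update makes the $r$th derivative of the output jump. The followers that observe this output detect the jump and update in turn, so one cascade crosses the network in a small fraction of a period. A slight rounding of each new input makes the size of the jump carry the tracking error of its sender. Signalling through the plant goes back to \cite{KHY}, hiding data in the low-order digits of a control goes back to \cite{Bismut,SA}, and our rounding is the quantization index modulation of \cite{CW}. Derivatives of neighboring states were used for tracking in \cite{Ren}. What is new here is that the regulating updates themselves can carry out the whole cascade, for uncertain nonlinear agents with unknown gains, and that no schedule independent of the digraph can match it.

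{\bf Notation.} The symbol $\mbox{col}(\cdot)$ stacks its arguments into a column, $\|\cdot\|$ is the Euclidean norm, and $\lfloor\cdot\rfloor$ is the integer part. The projection onto an interval $I$ is written $\mbox{sat}_I$. A matrix is Schur if its eigenvalues lie in the open unit disk.

\section{Problem formulation and preliminaries}

Consider the followers
\begin{equation}\label{plant}
\begin{split}
\dot z_i&=f_i(z_i,\xi_i,v,w_i)\\
y_i^{(r)}&=g_i(z_i,\xi_i,v,w_i)+b_i(w_i)u_i+d_i(t)\\
e_i&=y_i-y_0,\qquad i=1,\cdots,N
\end{split}
\end{equation}
where $y_i,u_i\in\mathbb{R}$ and $\xi_i=\mbox{col}(y_i,\cdots,y_i^{(r-1)})$. The leader is
\begin{equation}\label{exo}
\dot v=Sv,\qquad y_0=q(v,w_0).
\end{equation}
The unknown parameters $w_0,\cdots,w_N$ lie in a compact set $\mathbb{W}$, and $v(t)$ stays in a compact set $\mathbb{V}$. The maps $f_i,g_i,b_i,q$ are smooth, and $0<b_m\le b_i(w_i)\le b_M$. The disturbance $d_i$ is any function with $|d_i|\le\bar d$ and Lipschitz constant at most $\bar d$, where $\bar d\ge0$. No growth condition is imposed on $f_i$ or $g_i$. The systems of \cite{LH} correspond to $r=1$ and $\bar d=0$.

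To compare networks of different sizes, we take the triples $(f_i,g_i,b_i)$ from a fixed finite list of models. A constant is called \emph{uniform} if it does not depend on $N$, on the digraph, or on the particular parameters and exogenous signals. Write $\bar e_i=\mbox{col}(e_i,\cdots,e_i^{(r-1)})$. Except in Theorem \ref{T3}, the initial states satisfy
\begin{equation}\label{init}
\|\bar e_i(0)\|\le R,\qquad \|z_i(0)\|\le Z,\qquad i=1,\cdots,N
\end{equation}
for arbitrarily large prescribed numbers $R\ge1$ and $Z>0$.

Let $\bar{\mathcal G}(t)$ be a right-continuous, piecewise constant digraph on $\{0,1,\cdots,N\}$, where node $0$ is the leader. As in \cite{LH}, the edge $(j,i)$ makes $y_i-y_j$ available to follower $i$. We allow noise, so the measurement is
\begin{equation}\label{meas}
y_{ij}(t)=y_i(t)-y_j(t)+n_{ij}(t),\qquad |n_{ij}(t)|\le\nu .
\end{equation}
A follower can tell its incoming edges apart and knows which one, if any, comes from the leader. The followers share a clock.

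\begin{Assumption}\label{Agraph}
For every $t$, each follower is reachable from node $0$ in $\bar{\mathcal G}(t)$. Successive switching instants are at least $\Lambda$ apart, for some known $\Lambda>0$.
\end{Assumption}

A distributed control law has the form
\begin{equation}\label{hold}
u_i(t)=u_i(t_k^i),\qquad t\in[t_k^i,t_{k+1}^i)
\end{equation}
where the update instants $t_k^i$ and the values $u_i(t_k^i)$ are deterministic causal functions of the measurements of follower $i$. The initial value $u_i(0)$ is not counted as an update. The law has minimal inter-execution time $\tau$ if $t_{k+1}^i-t_k^i\ge\tau$ for all $i$ and $k$. It is \emph{time-triggered} if the update instants are fixed in advance. They may then be aperiodic and may depend on $i$, $N$ and the models, but not on the digraph or the measurements.

\begin{Problem}\label{P1}
Given the models, $R$, $Z$ and $\epsilon>0$, find for each $N$ a law of the form \eqref{hold} such that, under Assumption \ref{Agraph} and \eqref{init},
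\begin{enumerate}
\item the state and the input of each follower exist for all $t\ge0$ and are bounded by a uniform constant;
\item $\limsup_{t\to\infty}\max_i|e_i(t)|\le\epsilon$;
\item the number of updates of each follower in any unit time interval is bounded by a uniform constant.
\end{enumerate}
\end{Problem}

\begin{Remark}
Keeping every relative output below a threshold does not suffice for Problem \ref{P1}. Along a chain, $N$ such errors can add up, and shrinking the threshold accordingly makes the events more frequent. Our followers will instead recover their own tracking errors.
\end{Remark}

We will reduce Problem \ref{P1} to a problem for isolated followers. Dropping the index $i$, a \emph{regulator of period $h$} is a rule that produces commands
\begin{equation}\label{reg}
\bar u(n)=\mathcal K_n(\hat e(1),\cdots,\hat e(n)),\qquad n\ge0
\end{equation}
from estimates $\hat e(n)$ of $e(nh)$. In particular, $\bar u(0)$ is a constant. Let $0<\eta<h$. An \emph{$\eta$-trajectory} is a maximal solution of one subsystem of \eqref{plant}, starting in \eqref{init}, with a piecewise constant input such that
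\begin{equation}\label{eta}
\begin{split}
&|\hat e(n)-e(nh)|\le\eta,\qquad n\ge1\\
&|u(t)-\bar u(n)|\le\eta,\qquad t\in[t_n,t_{n+1}),\quad n\ge0
\end{split}
\end{equation}
for some estimates $\hat e(n)$ and some instants $t_n\in[nh,nh+\eta]$ with $t_0=0$. Thus $\eta$ bounds the measurement error, the input error and the delay.

\begin{Assumption}\label{Areg}
There are $h>\eta>0$ and, for each model, a regulator of period $h$ whose $\eta$-trajectories exist for all $t\ge0$ and have states and inputs bounded by a common constant.
\end{Assumption}

Assumption \ref{Areg} does not require the followers to be minimum phase. For example, an exponentially stable linear sampled-data loop satisfies it for small $\eta$. It also holds under the next condition.

\begin{Assumption}\label{Aiss}
There are a class $\mathcal{KL}$ function $\beta$ and a nondecreasing function $\gamma\ge0$ such that, along all solutions and for $t\ge s\ge0$,
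\[
\|z_i(t)\|\le\beta(\|z_i(s)\|,t-s)+\gamma\Big(\sup_{[s,t]}\|\bar e_i\|\Big).
\]
\end{Assumption}

\begin{Remark}
Since $\gamma(0)$ may be positive, Assumption \ref{Aiss} follows from Assumptions 1, 2 and 4 of \cite{LH}. These make $z_i$ input-to-state stable about a bounded steady state. We do not need the steady-state input to be a polynomial.
\end{Remark}

The following proposition is a sampled-data version of classical high-gain integral control.

\begin{Proposition}\label{Prop}
There is a number $\kappa\ge8$, depending only on $r$, with the following property. Under Assumption \ref{Aiss}, for any $R\ge1$ and $Z>0$, there are $C>0$ and $h^*\in(0,1)$ such that, for every $h\le h^*$ and $\eta=h^{r+2}$, Assumption \ref{Areg} holds with a regulator whose $\eta$-trajectories satisfy
\begin{equation}\label{local}
\|\bar e(t)\|\le\kappa R,\quad |\bar u(n)|\le C,\quad
|e(t)|\le\kappa R\exp(-t/2)+Ch^{r+1}.
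\end{equation}
\end{Proposition}

\begin{Proof}
First, consider $X_1^{(r)}=b\bar u$, sampled with unit period and a zero-order hold. There is a controller
\begin{equation}\label{lin}
\zeta(n+1)=F\zeta(n)+GX_1(n),\qquad \bar u(n)=K\zeta(n)+DX_1(n)
\end{equation}
whose closed-loop matrix $A(b)$ is Schur for all $b\in[b_m,b_M]$, and for which $F\zeta^*=\zeta^*$ and $K\zeta^*=1$ for some $\zeta^*$.

To see this, apply the compensator $-k(s+1)^r/(s(1+\mu s)^r)$ to $b/s^r$. The characteristic polynomial $s^{r+1}(1+\mu s)^r+bk(s+1)^r$ is Hurwitz for all $b\in[b_m,b_M]$ if $k$ is large and then $\mu>0$ is small. Discretize a minimal realization of the compensator by Euler's method with step $T$. The sampled closed-loop matrix is $I+TA_c(b)+O(T^2)$ with $A_c(b)$ Hurwitz, so it is Schur for small $T$. Rescaling time and the integrator states makes the period one and only multiplies $G$ by a constant. The pole at $s=0$ supplies $\zeta^*$. By compactness, $\|A(b)^n\|\le\Gamma\varrho^n$ for some $\Gamma$ and $\varrho\in(0,1)$.

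Next, we define the regulator. Let $\bar u(n)=0$ for $n<r$. Interpolate $\hat e(1),\cdots,\hat e(r)$ at the times $h,\cdots,rh$ by a polynomial of degree less than $r$. Let $p$ solve $(\frac{d}{dt}+1)^rp=0$ with the same derivatives of order less than $r$ at $t=rh$, and put $\bar p=\mbox{col}(p,\cdots,p^{(r-1)})$. For $n\ge r$, use \eqref{lin} with $\zeta(r)=0$ and with $X_1(n)$ replaced by $(\hat e(n)-p(nh))/h^r$. Choose $\kappa\ge8$ so that $rh\le1$ and $\|\bar p(rh)\|\le2R$ imply
\begin{equation}\label{pbound}
\|\bar p(t)\|\le\tfrac12\kappa R\exp(-t/2),\qquad t\ge rh .
\end{equation}

Below, the constants in $O(\cdot)$ do not depend on $h$. As long as $\|\bar e\|\le\kappa R$, Assumption \ref{Aiss} bounds $z$, and hence $e^{(r)}-bu=O(1)$. On $[0,rh]$ we have $|u|\le\eta$, so $\|\bar e\|\le R+O(h)$ there, and the interpolation error in the $j$th derivative is $O(h^{r-j})$. Therefore \eqref{pbound} holds for small $h$. Put
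\[
x=e-p,\qquad X=\mbox{col}(h^{-r}x,h^{1-r}\dot x,\cdots,h^{-1}x^{(r-1)}),\qquad \phi=x^{(r)}-bu .
\]
Then $X(rh)=O(1)$ and $\phi=O(1)$. In the time $t/h$, the vector $X$ is the state of a chain of $r$ integrators. On $[nh,(n+1)h)$, this chain is driven by $b\bar u(n)+\phi+\omega$, where $\omega=b(u-\bar u(n))$. As long as the commands are bounded by $1/h$, the mean of $|\omega|$ over a period is at most $b_M(\eta+2\eta/h^2)=O(h)$.

Hence $Y(n)=\mbox{col}(X(nh),\zeta(n))$ satisfies $Y(n+1)=A(b)Y(n)+O(1)$. It follows that $Y(n)$, $\bar u(n)$ and $X(t)$ are $O(1)$, and so $\|\bar e-\bar p\|=O(h)$. For small $h$, this gives $|\bar u(n)|<1/h$ and $\|\bar e\|<\kappa R$. By continuity and induction on $n$, these bounds hold for all time.

Finally, the state and the input are now bounded independently of $h$, so $\phi$ has a Lipschitz constant $O(1)$. The vector $Y^*(n)=\mbox{col}(0,-\phi(nh)\zeta^*/b)$ is the equilibrium of the unperturbed loop under the constant forcing $\phi(nh)$. Thus
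\[
Y(n+1)-Y^*(n+1)=A(b)(Y(n)-Y^*(n))+O(h)
\]
and $Y(n)-Y^*(n)=O(\varrho^n+h)$. On $[nh,(n+1)h]$, the same bound holds for $b\bar u(n)+\phi$, and therefore for $X$. So $|x(t)|=O(h^r\varrho^n+h^{r+1})$. Since $\varrho\le\exp(-h/2)$ for small $h$, this and \eqref{pbound} give \eqref{local} for $t\ge rh$. For $t\le rh$, it follows from $\|\bar e\|\le2R$.
\end{Proof}

\section{Main Result}

We first describe how the regulators of Assumption \ref{Areg} are run on a network. Call follower $i$ \emph{regular} on a time interval if $|e_i|\le E$ and $|u_i|\le U$ there, and both $e_i$ and $y_i^{(r)}-b_iu_i$ are $M$-Lipschitz there. By Assumption \ref{Areg}, we can fix positive uniform constants $E,U,M$ such that every $\eta$-trajectory is regular and $y_0^{(r)}$ is $M$-Lipschitz. The leader is always regarded as regular, with $e_0=0$ and no input. Let
\begin{equation}\label{code}
\begin{split}
&Q=b_m\eta,\qquad \delta=\frac{b_mQ}{8b_M}\\
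&\mathcal L(a)=\Big\{Q\Big(m+\frac12+\frac{a}{4E}\Big):m\in\mathbb{Z}\Big\},\qquad |a|\le E\\
&\mathcal D(J)=4E\Big(\frac JQ-\Big\lfloor\frac JQ\Big\rfloor-\frac12\Big).
\end{split}
\end{equation}
The set $\mathcal L(a)$ contains the jump sizes that encode $a$, and $\mathcal D$ decodes them. Each point of $\mathcal L(a)$ is at least $Q/4$ away from $Q\mathbb{Z}$. Therefore
\begin{equation}\label{decode}
J'\in\mathcal L(a),\ \ |J-J'|<\frac Q4\quad\Longrightarrow\quad
|\mathcal D(J)-a|=\frac{4E}{Q}|J-J'| .
\end{equation}

Let $\ell>0$ be the sampling step of the sensors. A \emph{round} starting at time $s$ occupies $[s,s_{N+1}]$, where $s_k=s+kr\ell$. An edge is \emph{usable} at time $t$ if it has been present throughout $[s,t]$. If $(j,i)$ is usable at $s_{k+1}$, where $1\le k\le N$, follower $i$ can compute at that time
\begin{equation}\label{jump}
J_{ij}(k)=\frac1{\ell^r}\sum_{m=0}^r(-1)^{r-m}\binom rm
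\big(y_{ij}(s_k+m\ell)-y_{ij}(s_{k-1}+m\ell)\big).
\end{equation}
This estimates the jump of $y_i^{(r)}-y_j^{(r)}$ at $s_k$.

Follower $i$ starts with $u_i=\bar u_i(0)$ and with the gain estimate $\hat b_i=b_M$. It updates at most once in a round, according to the following three steps.

\emph{Step 1 (triggering).} If $(0,i)$ is usable at $s_1$, then follower $i$ is triggered at $s_1$ through this edge and sets $a_i=\mbox{sat}_{[-E,E]}(y_{i0}(s))$. Otherwise it is triggered at
\begin{equation}\label{trigger}
\min\{s_{k+1}:1\le k<N,\ |J_{ij}(k)|\ge\delta\mbox{ for some usable }(j,i),\ j\ne0\}
\end{equation}
if this set is nonempty. It then selects one such edge and sets
\begin{equation}\label{ai}
a_i=\mbox{sat}_{[-E,E]}\big(\mathcal D(-J_{ij}(k))+y_{ij}(s)\big).
\end{equation}

\emph{Step 2 (update).} Suppose that the round lies in the period $[nh,(n+1)h)$. If $n\ge1$ and this is its first update in the period, follower $i$ sets $\hat e_i(n)=a_i$ and computes $\bar u_i(n)$ from \eqref{reg}. At the triggering instant, it changes its input from $u_i^-$ to
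\begin{equation}\label{update}
u_i^+=u_i^-+J_i/\hat b_i
\end{equation}
where $J_i$ is a point of $\mathcal L(a_i)$ nearest to $\hat b_i(\bar u_i(n)-u_i^-)$.

\emph{Step 3 (calibration).} If follower $i$ updated at $s_k$ and the selected edge $(j,i)$ is still usable at $s_{k+1}$, it then sets
\begin{equation}\label{calib}
\hat b_i=\mbox{sat}_{[b_m,b_M]}\big(J_{ij}(k)/(u_i^+-u_i^-)\big).
\end{equation}

The \emph{one-round law} starts a round at every $nh$, $n\ge0$. The \emph{two-round law} starts a second round as soon as the first has ended. Neither law uses any knowledge of the digraph. Whatever the measurements are, \eqref{update} gives
\begin{equation}\label{always}
|u_i^+-\bar u_i(n)|\le\eta,\qquad |u_i^+-u_i^-|\ge\frac{Q}{4b_M},\qquad
b_i|u_i^+-u_i^-|\ge2\delta .
\end{equation}

Define the uniform constants
\[
C_0=2rM+2^{r+1},\qquad C_1=C_0\Big(1+\frac{8Ub_M}{Q}\Big),\qquad C_2=1+\frac{4EC_1}{Q}.
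\]
Call follower $i$ \emph{calibrated} if $|\hat b_i-b_i|\le4b_MC_0\ell/Q$, and put $a_0=0$.

\begin{Lemma}\label{L1}
Let $\ell\le1$, $C_1\ell<\delta$ and $\nu\le\ell^{r+1}$. Consider a usable edge $(j,i)$ whose two nodes have been regular since the start of the round and have changed their inputs only by Steps 1 and 2.
\begin{enumerate}
\item If $j\ne0$ and follower $i$ has not updated in this round before $s_{k+1}$, then $|J_{ij}(k)|\ge\delta$ if and only if follower $j$ updated at $s_k$.
\item If follower $i$ is triggered through this edge, and $j$ is the leader or was calibrated when it updated, then
\begin{equation}\label{hop}
|a_i-e_i(s)|\le|a_j-e_j(s)|+C_2\ell .
\end{equation}
\item If Step 3 is carried out through this edge, then follower $i$ is calibrated afterwards.
\end{enumerate}
\end{Lemma}

\begin{Proof}
The $r$th forward difference of a function $y$ at $t$, divided by $\ell^r$, equals
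\[
\int_{[0,1]^r}y^{(r)}\big(t+\ell(\tau_1+\cdots+\tau_r)\big)\,d\tau_1\cdots d\tau_r .
\]
The function $y_i^{(r)}-y_j^{(r)}$ is the sum of $b_iu_i-b_ju_j$ and a $2M$-Lipschitz function. Both inputs are constant on $(s_{k-1},s_k)$ and on $(s_k,s_{k+1})$. If $\Delta u_i$ and $\Delta u_j$ denote their jumps at $s_k$, then
\begin{equation}\label{Jerr}
|J_{ij}(k)-b_i\Delta u_i+b_j\Delta u_j|\le2Mr\ell+2^{r+1}\nu/\ell^r\le C_0\ell .
\end{equation}

In part (1), $\Delta u_i=0$. By \eqref{always}, $|b_j\Delta u_j|$ is zero or at least $2\delta$. The claim follows from $C_0\ell<\delta$.

In part (2), the case $j=0$ follows from $\nu\le\ell$. If $j\ne0$, then $J_j=\hat b_j\Delta u_j$ lies in $\mathcal L(a_j)$, where $\hat b_j$ is the value used in that update. Since $|\Delta u_j|\le2U$,
\[
|-J_{ij}(k)-J_j|\le C_0\ell+2U|b_j-\hat b_j|\le C_1\ell<Q/4 .
\]
By \eqref{decode}, $|\mathcal D(-J_{ij}(k))-a_j|\le4EC_1\ell/Q$. Also, $y_{ij}(s)$ is within $\ell$ of $e_i(s)-e_j(s)$. The projection in \eqref{ai} does not increase the error because $|e_i(s)|\le E$. This proves \eqref{hop}.

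In part (3), node $j$ is the leader or has already made its one update of the round. Thus $\Delta u_j=0$ at the instant when follower $i$ updates. Divide \eqref{Jerr} by $|\Delta u_i|\ge Q/(4b_M)$, and note that the projection in \eqref{calib} does not increase the error.
\end{Proof}

\begin{Theorem}\label{T1}
Under Assumptions \ref{Agraph} and \ref{Areg}, there is a uniform constant $\theta>0$ such that the following holds for all initial states \eqref{init}, whenever
\begin{equation}\label{sensor}
N\ell\le\theta,\qquad \nu\le\ell^{r+1}.
\end{equation}
\begin{enumerate}
\item Under the two-round law, every follower moves along an $\eta$-trajectory of its isolated loop and updates at most twice per period.
\item Suppose that the digraph does not switch in any interval $(nh,nh+\Lambda)$, as is the case for a fixed digraph. Under the one-round law, every follower moves along an $\eta$-trajectory and updates exactly once per period, with minimal inter-execution time $h-\eta$.
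\end{enumerate}
\end{Theorem}

\begin{Proof}
Choose $\theta\le1$ such that
\begin{equation}\label{theta}
C_1\theta<\delta,\qquad (C_2+2rM)\theta\le\eta,\qquad 4r\theta<\min\{\eta,\Lambda\}.
\end{equation}
A round lasts $(N+1)r\ell\le2r\theta$, so the rounds of period $n$ end before $nh+\min\{\eta,\Lambda\}$. In case (1), they contain at most one switching instant. In both cases, each period therefore contains a round during which the digraph is constant. Call such a round \emph{clean}.

We prove by induction over the instants $s_k$ of the successive rounds that each follower has so far moved along an initial piece of an $\eta$-trajectory. Such a piece can be continued to a full $\eta$-trajectory, for instance with exact data from then on. The follower is thus regular so far, and Lemma \ref{L1} applies. The input error is at most $\eta$ by \eqref{always}. It remains to check the timing and the estimates in \eqref{eta}.

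\emph{Timing.} Consider a clean round. By Step 1, Lemma \ref{L1}(1) and induction on $k$, the followers that update at $s_k$ are exactly those at distance $k$ from the leader. By Assumption \ref{Agraph}, all distances are at most $N$. So every follower updates in $[nh,nh+\eta]$ and carries out Step 3. By Lemma \ref{L1}(3), all followers are calibrated by the end of period $0$ and remain calibrated. No estimate is passed to a regulator in period $0$.

\emph{Estimates.} Suppose that follower $i$ is triggered in a round of period $n\ge1$, clean or not. By Lemma \ref{L1}(1), tracing the selected edges backwards leads to the leader in at most $N$ steps. Summing \eqref{hop} along this path gives
\[
|a_i-e_i(s)|\le NC_2\ell\le C_2\theta .
\]
Since $0\le s-nh\le2r\theta$, we obtain $|a_i-e_i(nh)|\le(C_2+2rM)\theta\le\eta$.

This closes the induction. The statements on the updates follow because a follower updates at most once per round, and only within the intervals $[nh,nh+\eta]$.
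\end{Proof}

Combining Theorem \ref{T1} with Proposition \ref{Prop} solves Problem \ref{P1}.

\begin{Theorem}\label{T2}
Under Assumptions \ref{Agraph} and \ref{Aiss}, for any $R\ge1$ and $Z>0$, there are uniform constants $C,h^*>0$ with the following property. For each $h\le h^*$ there is a uniform $\theta>0$ such that, under \eqref{init} and \eqref{sensor}, the two-round law achieves
\begin{equation}\label{final}
|e_i(t)|\le\kappa R\exp(-t/2)+Ch^{r+1},\qquad t\ge0,\quad i=1,\cdots,N
\end{equation}
with at most two updates per period. The states and inputs have uniform bounds independent of $h$. In the situation of Theorem \ref{T1}(2), the one-round law achieves the same with minimal inter-execution time $h-h^{r+2}$. In particular, Problem \ref{P1} is solved with $h=\min\{h^*,(\epsilon/C)^{1/(r+1)}\}$.
\end{Theorem}

\begin{Proof}
Use the regulator of Proposition \ref{Prop}. By Theorem \ref{T1}, every follower satisfies \eqref{local}. Hence \eqref{final} holds, $|u_i|\le C+1$, and $\|z_i\|\le\beta(Z,0)+\gamma(\kappa R)$.
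\end{Proof}

\begin{Remark}
The number $N$ enters only through the sensing requirement \eqref{sensor} and the number of tests in a round. In Theorem \ref{T2}, the constants $E,U,M$ do not depend on $h$, so \eqref{theta} allows $\theta$ of order $\eta^3$ as $h\to0$. The required $\ell$ and $\nu$ are thus polynomial in $1/N$ and $\epsilon$. We have not optimized the exponents. The two updates of the two-round law can be close together, so this law has a uniform update rate but no uniform minimal inter-execution time.
\end{Remark}

We now remove the restriction \eqref{init} in the setting of \cite{LH}. Let $r=1$ and $\nu=0$, and let the digraph be fixed and known. Select a spanning tree rooted at node $0$, and let $\pi(i)$ be the parent of $i$. Follower $i$ uses only the signal $\rho_i=y_i-y_{\pi(i)}$, which it monitors continuously.

Fix $R\ge3$, $E=2\kappa R+3$ and $Z\ge\gamma(E)+1$. Take $C$ and the regulator from Proposition \ref{Prop}, and put $U=C+1$. Choose $M$ so large that a follower is regular whenever $|e_i|\le E$, $\|z_i\|\le Z+\beta(Z,0)+\gamma(E)$ and $|u_i|\le U$. Choose $\theta$ by \eqref{theta}.

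Each follower alternates between two modes. The \emph{normal mode} is entered at an instant $n_0h$, initially with $n_0=0$. It runs the one-round law on the tree, restarted as if $n_0h$ were the initial time. It ends with an alarm as soon as one of the following occurs:
\begin{itemize}
\item[(A1)] $|\rho_i(t)|\ge2\kappa R+1$;
\item[(A2)] a round reaches $s_N$ and the follower is not triggered;
\item[(A3)] an update is due in a period $n>n_0$, and the new command exceeds $C$ in modulus or the new estimate exceeds $\kappa R\exp(-(n-n_0)h/2)+(C+1)h^2$ in modulus. This update is then cancelled.
\end{itemize}

An alarm at time $t_a$ starts the \emph{recovery mode}, with a first update at $t_a$. With
\[
\sigma_i(t)=\rho_i(t)-\exp(t_a-t)\rho_i(t_a),\qquad \Phi(\sigma)=-\frac{\sigma}{1-|\sigma|},
\]
the follower applies
\begin{equation}\label{recover}
\begin{split}
u_i(t)&=\Phi(\sigma_i(t_k^i)),\qquad t\in[t_k^i,t_{k+1}^i)\\
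t_{k+1}^i&=\inf\{t>t_k^i:|\Phi(\sigma_i(t))-\Phi(\sigma_i(t_k^i))|\ge1\}.
\end{split}
\end{equation}
This is a funnel controller \cite{IRS} with a threshold on the input error, as in \cite{SB}. The normal mode is restarted at the first multiple $n_0h\ge t_a+h$ of $h$ for which $\exp(t_a-n_0h)|\rho_i(t_a)|\le1$.

\begin{Theorem}\label{T3}
Let $r=1$ and $\nu=0$, let the digraph be fixed and known, and let Assumptions \ref{Agraph} and \ref{Aiss} hold. There are uniform constants $C',h'>0$ such that, for $h\le h'$ and $N\ell\le\theta$, the two-mode law has the following properties for all initial states of \eqref{plant}.
\begin{enumerate}
\item The states and inputs exist and are bounded on $[0,\infty)$, and each trajectory has a positive minimal inter-execution time.
\item After a finite time, the updates of each follower are exactly $h$ apart, and $\limsup_{t\to\infty}|e_i(t)|\le C'h^2$ for all $i$.
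\item If \eqref{init} holds, then no alarm occurs, and the conclusions of Theorem \ref{T2} for the one-round law hold from $t=0$.
\end{enumerate}
\end{Theorem}

\begin{Proof}
Let $C'=C+2+2M+4b_MU$, and choose $h'\le h^*$ with $C'h'^2<1$. Under \eqref{init}, the trajectory of the one-round law on the tree satisfies \eqref{local}, and every follower is triggered in every round. It meets none of (A1)--(A3), which proves part (3).

For the other parts, we prove the following statement by induction on the depth $k$ of follower $i$ in the tree.

\emph{The state and input of follower $i$ exist and are bounded on $[0,\infty)$. Its updates do not accumulate, it has finitely many alarms, and $\limsup|e_i|\le C'h^2$. In all late periods it is regular and calibrated, it updates only at $s_k$, and $|a_i-e_i(nh)|\le kC_2\ell$.}

Suppose that $\pi(i)$ is the leader or satisfies this statement. Its motion does not depend on follower $i$.

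\emph{Existence and boundedness.} As long as the solution exists, with $|\sigma_i|<1$ during recoveries, we have
\[
|\rho_i|\le\max\{|\rho_i(0)|,2\kappa R+1\}+1 .
\]
Hence $e_i$ is bounded, and so is $z_i$ by Assumption \ref{Aiss}. During any recovery, $|\dot\sigma_i-b_iu_i|$ is therefore bounded by a constant $\Psi$, and $|u_i-\Phi(\sigma_i)|\le1$. If $|\Phi(\sigma_i)|>1+\Psi/b_m$, then $\sigma_i\dot\sigma_i<0$. Since $\sigma_i(t_a)=0$, it follows that $|\Phi(\sigma_i)|\le1+\Psi/b_m$. Thus $|\sigma_i|$ stays away from $1$, the input is bounded, and $\Phi(\sigma_i(t))$ is Lipschitz. The events \eqref{recover} are then separated by a positive time. In the normal mode, $|u_i|\le U$ by (A3) and \eqref{always}. Each recovery lasts at least $h$, so the updates do not accumulate and the solution exists for all time.

\emph{Late periods.} Every alarm after $t=0$ has $|\rho_i(t_a)|\le2\kappa R+1$, and $|e_{\pi(i)}|\le1$ eventually. Hence $|e_i|\le E$ eventually, and then $\|z_i\|\le Z$ eventually by Assumption \ref{Aiss}. From then on, follower $i$ is regular whenever it is in the normal mode. By Lemma \ref{L1}, unless an alarm (A1) intervenes, it is triggered at $s_k$ in every late round, with
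\begin{equation}\label{late}
|a_i-e_i(nh)|\le kC_2\ell\le\eta .
\end{equation}
It is calibrated after every late round that it completes.

\emph{Finitely many alarms.} If there were infinitely many alarms, there would be arbitrarily late restarts. At a late restart, $|\rho_i|\le2$, so $|e_i|\le3\le R$, and also $\|z_i\|\le Z$. By \eqref{late}, the motion from this restart to the next alarm is a time shift of a piece of an $\eta$-trajectory. Then \eqref{local} excludes (A1) and (A3), and triggering at $s_k$ excludes (A2). So there is no next alarm, which is a contradiction.

\emph{Accuracy.} Every recovery ends, so follower $i$ eventually stays in the normal mode. By (A3) and \eqref{late}, $\limsup_n|e_i(nh)|\le(C+2)h^2$. On a late period, $\dot e_i-b_iu_i$ is $2M$-Lipschitz. The input is constant there except on an initial interval of length at most $\eta=h^3$, where it differs by at most $2U$. Thus $e_i$ is within $2Mh^2+4b_MU\eta$ of its chord over the period, and $\limsup|e_i|\le C'h^2$.

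This completes the induction. Only finitely many updates precede the periodic regime, so the minimal inter-execution time is positive.
\end{Proof}

\begin{Remark}
Theorem \ref{T3} achieves the control objective of \cite{LH} with an ultimate inter-execution time of order $\sqrt\epsilon$ for the accuracy $\epsilon$ of each follower, whatever the digraph. For initial states outside \eqref{init}, the size and length of the transient, and the update rate during it, may depend on the network.
\end{Remark}

We turn to lower bounds. A \emph{chain} is a fixed digraph $0\to i_1\to\cdots\to i_N$ that contains every follower. Fix the parameters, the signal $v$ and the initial states. We consider any well-posed law of the form \eqref{hold} that keeps the state and the input of each follower bounded by a number $B$, on every chain and for all admissible disturbances and noises. The law may monitor \eqref{meas} continuously. At each of its updates, a follower may even send an arbitrary message to its successor, to be used strictly after that instant. Let $\epsilon^*$ be the supremum of $\limsup_{t\to\infty}\max_i|e_i(t)|$ over all chains, disturbances and noises.

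\begin{Theorem}\label{T4}
Let $\bar d>0$. For every $B$ there is a uniform constant $c>0$ such that every law of the above kind has the following properties.
\begin{enumerate}
\item If it has minimal inter-execution time $\tau$ along all trajectories, then $\epsilon^*\ge c\min\{1,\tau\}^{r+1}$.
\item If it is time-triggered and $\epsilon^*<c\lambda^{r+1}$ for some $\lambda\in(0,1]$, then, for all large $T$, the followers make at least $N(N+1)/2$ updates in total in $(T,T+\lambda]$.
\item In all cases, $\epsilon^*\ge\min\{c,N\nu/2\}$.
\end{enumerate}
\end{Theorem}

\begin{Proof}
Call an admissible choice of all disturbances and noises a \emph{scenario}. We first show how a disturbance can shift one output.

Take a scenario, a follower $i$, a time $T$, and numbers $\lambda\in(0,1]$ and $\alpha\in[0,2c]$. On $[T,T+\lambda]$, put
\[
\psi(t)=\alpha(t-T)^{r+1},\qquad \xi_i'=\xi_i+\mbox{col}(\psi,\cdots,\psi^{(r-1)}).
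\]
Let $\dot z_i'=f_i(z_i',\xi_i',v,w_i)$ with $z_i'(T)=z_i(T)$, and define
\[
\tilde d_i=\psi^{(r)}+g_i(z_i,\xi_i,v,w_i)-g_i(z_i',\xi_i',v,w_i).
\]
The original state and its derivative are bounded in terms of $B$. For small $c$, Gronwall's inequality shows that $z_i'-z_i$, $\xi_i'-\xi_i$ and their derivatives are $O(\alpha)$. Since $g_i$ is smooth, the Lipschitz constant of $\tilde d_i$ is $O(\alpha)$, with a uniform constant. Fix $c$ so that it is at most $\bar d/2$. As $\tilde d_i(T)=0$, we also have $|\tilde d_i|\le\bar d/2$. Extend $\tilde d_i$ by reflection about $T+\lambda$, and by zero outside $[T,T+2\lambda]$.

We call the addition of $\tilde d_i$ to $d_i$ a \emph{shift} of size $\alpha$ at time $T$. By uniqueness of solutions, it replaces $y_i$ by $y_i+\psi$ on $[T,T+\lambda]$ for as long as $u_i$ is the same as in the original scenario.

Call a scenario \emph{finite} if all its signals eventually vanish. To prove $\epsilon^*\ge a$, it suffices to find a chain with the following property. For every finite scenario and every $T^*$, some finite scenario agrees with it on $[0,T^*]$ and has $\max_i|e_i(t)|\ge a$ at some $t>T^*$. Indeed, we can repeat this step with $T^*$ tending to infinity and always beyond the previous $t$. By causality, the limiting scenario has $\limsup\max_i|e_i|\ge a$. Below, $T>T^*$ is chosen after the signals of the given scenario have vanished.

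\emph{Part (1).} Take any chain and any follower $i$, and let $\lambda=\min\{1,\tau\}$. Compare the given scenario with its shift of size $2c$ at $T$. Suppose that follower $i$ has no update in $(T,T+\lambda]$ in either. Then the two values of $e_i(T+\lambda)$ differ by $2c\lambda^{r+1}$, so one has modulus at least $c\lambda^{r+1}$.

Otherwise, one of the two scenarios has an update at some $T'\in(T,T+\lambda]$. Compare this scenario with its shift of size $2c$ at $T'$, which is admissible because each shift uses half of the bound $\bar d$. In both, the same input is held on $[T',T'+\lambda)$, and the same conclusion follows.

\emph{Part (2).} Suppose that a window $(T,T+\lambda]$ contains fewer than $N(N+1)/2$ updates. Sorting the followers by their numbers of updates shows that, for some $k$, there are $k$ followers with fewer than $k$ updates each in the window.

Order these $k$ followers as follows. Put $T_0=T$. For $j=1,\cdots,k$, let $i_j$ be one of those not yet chosen whose first update after $T_{j-1}$ comes latest. Let $T_j$ be the time of that update, with $T_j=\infty$ if there is none. Follower $i_k$ was a candidate at every step. If $T_k$ is finite, it thus has an update in each of the $k$ intervals $(T_{j-1},T_j]$. Consequently,
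\begin{equation}\label{blind}
T_k>T+\lambda .
\end{equation}
Form a chain that begins with $0\to i_1\to\cdots\to i_k$. It depends only on the schedule and the window.

On this chain, compare the given scenario with the one in which all followers receive a shift of size $2c$ at $T$. We claim that the input and the messages of $i_j$ are the same in both on $[0,T_j)\cap[0,T+\lambda]$. For $j=1$, this holds because the data agree up to $T$ and $i_1$ has no update in $(T,T_1)$.

Suppose that the claim holds for $j-1$. Then the output of $i_{j-1}$ is shifted by $\psi$ up to and including the time $\min\{T_{j-1},T+\lambda\}$. The output of $i_j$ is shifted by the same $\psi$ as long as its input is unchanged, and then the relative output is unchanged. By induction over the updates of $i_j$ up to that time, all of them are based on the same data and have the same outcome. There is no further update in $(T_{j-1},T_j)$, which proves the claim.

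By \eqref{blind}, the two values of $e_{i_k}(T+\lambda)$ differ by $2c\lambda^{r+1}$. If there were arbitrarily late windows with fewer than $N(N+1)/2$ updates, one of the finitely many chains would serve for arbitrarily late windows. This would give $\epsilon^*\ge c\lambda^{r+1}$, contrary to the hypothesis.

\emph{Part (3).} Take any chain and $\lambda=1$. Give its $k$th follower a shift of size $(k/N)\min\{2c,N\nu\}$ at $T$. With the inputs unchanged, each relative output changes by at most $\nu$ on $[T,T+1]$. Choose the noises to cancel these changes there, and to vanish afterwards. All measurements, and hence all inputs, are then indeed unchanged up to $T+1$. The two values of $e_{i_N}(T+1)$ differ by $\min\{2c,N\nu\}$, and the claim follows.
\end{Proof}

\begin{Remark}\label{Rcompare}
Let Assumption \ref{Aiss} hold, let $\bar d>0$, and fix any $B$ at least as large as the bound in Theorem \ref{T2}. Consider a fixed but unknown digraph and a small $\epsilon$.

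Event-triggered control achieves accuracy $\epsilon$ with a minimal inter-execution time of order $\epsilon^{1/(r+1)}$ for every $N$. By Theorem \ref{T4}(1), this order is optimal even for $N=1$.

Taking $\lambda=(2\epsilon/c)^{1/(r+1)}$ in Theorem \ref{T4}(2) shows that time-triggered control needs on average at least
\[
\frac{N+1}{2}\Big(\frac{c}{2\epsilon}\Big)^{1/(r+1)}
\]
updates per follower and unit time. This order is attained by declaring all the instants $s_1,\cdots,s_N$ of the one-round law to be update instants. The best time-triggered law therefore needs $\Theta(N)$ times as many updates as the one-round law.
\end{Remark}

\begin{Remark}
The advantage comes from the order of the updates. Events make each follower update just after a neighbor that is closer to the leader. A schedule can reproduce this order when the digraph is fixed and known, which is why Theorem \ref{T4}(2) concerns schedules that do not depend on the digraph.
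\end{Remark}

\section{An Example}

Consider any number of the Lorenz followers used in \cite{DH,LH}, with an added disturbance:
\begin{equation}\label{lorenz}
\begin{split}
\dot z_{1i}&=c_{1i}z_{1i}-c_{1i}y_i\\
\dot z_{2i}&=c_{2i}z_{2i}+z_{1i}y_i\\
\dot y_i&=c_{3i}z_{1i}-y_i-z_{1i}z_{2i}+b_iu_i+d_i .
\end{split}
\end{equation}
Here $c_{1i}\in[-7,-5]$, $c_{2i}\in[-9,-7]$, $c_{3i}\in[0,2]$ and $b_i\in[1,3]$, and the leader is a harmonic oscillator of bounded amplitude. The first two equations form a cascade of input-to-state stable systems driven by $y_i$, so Assumption \ref{Aiss} holds.

For $r=1$, the regulator of Proposition \ref{Prop} can be written explicitly. Let $\bar u_i(0)=0$ and $\zeta_i(1)=0$, and, for $n\ge1$,
\begin{equation}\label{PI}
\begin{split}
\hat x_i(n)&=\hat e_i(n)-\exp(-(n-1)h)\,\hat e_i(1)\\
\bar u_i(n)&=\zeta_i(n)-\frac{2\hat x_i(n)}{3h},\qquad
\zeta_i(n+1)=\zeta_i(n)-\frac{\hat x_i(n)}{3h}.
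\end{split}
\end{equation}
The matrix $A(b_i)$ has trace $2(1-b_i/3)$ and determinant $1-b_i/3$. Its eigenvalues have modulus $\sqrt{1-b_i/3}\le\sqrt{2/3}$, so \eqref{PI} has the properties required of \eqref{lin}.

To illustrate one step of a cascade, take $E=10$ and $Q=0.01$, and neglect the errors of order $\ell$. Let follower $j$ have $\hat b_j=b_j=2$, $a_j=0.8$, $u_j^-=1$ and the command $1.5$. The point of $\mathcal L(0.8)=0.01(\mathbb{Z}+0.52)$ nearest to $1$ is $0.9952$, so follower $j$ applies $1.4976$. A follower $i$ that observes $j$ sees the slope of $y_i-y_j$ jump by $-0.9952$ and decodes $\mathcal D(0.9952)=0.8$. If $y_{ij}(s)=-0.3$, it concludes that its own tracking error is $0.5$ and updates at once.

By Theorem \ref{T2}, a period of order $\sqrt\epsilon$ gives accuracy $\epsilon$ from the initial states \eqref{init}, for every $N$ and every digraph satisfying Assumption \ref{Agraph}, provided that the sensors satisfy \eqref{sensor}. Theorem \ref{T3} covers all initial states on a known fixed digraph with exact measurements. If $\bar d>0$, Remark \ref{Rcompare} shows that a time-triggered law with the same bound on states and inputs needs of the order of $N^2/\sqrt\epsilon$ updates per unit time in the whole network, against $N/\sqrt\epsilon$ here.

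\section{Conclusion}

We have shown that cooperative robust practical output regulation from relative outputs can be achieved at the update rate of a single isolated follower, up to a factor of two on switching digraphs that stay connected from the leader. The result holds on arbitrarily large compact sets of initial states, and its ultimate form is global for unity relative degree on a known fixed digraph. Under Lipschitz disturbances and a fixed bound on states and inputs, a schedule that does not depend on the digraph needs of the order of $N$ times as many updates. Three questions remain open: closing the gap between the sufficient noise level $N^{-(r+1)}$ and the necessary level $N^{-1}$, making the design global on switching digraphs, and treating followers that measure only the sum of their relative outputs.

\end{document}
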